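# Sensor Emulation and the Max–Min Value of Wasserstein Distributionally Robust Control for Underactuated Partially Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially observable Wasserstein control method of Hakobyan and Yang, the worst-case noise covariance solves a semidefinite program (SDP) that relaxes the Kalman filter equation to a Riccati inequality. For underactuated plants the relaxation can be slack. We ask whether its slack solutions describe any noise at all. Consider a finite horizon, a known initial state, and state and output matrices with $CA\neq0$. We show that arbitrarily small Wasserstein perturbations of independent process and sensor noises with densities can make the optimal filter perform, to any accuracy, as if a prescribed causal sensor had been added. Hence, as the noise laws approach Gaussians with nonsingular sensor covariance, the limiting error covariances are exactly the positive semidefinite solutions of the Riccati inequality.

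It follows that the relaxation gives the exact max–min value of the penalized game, for any input matrix, once the sensor noise may deviate arbitrarily little from its Gaussian law. This holds for a centered nominal law under the Gelbrich penalty, and under the Wasserstein penalty if that law is Gaussian. It requires the usual Riccati condition on the penalty parameter and, for the average cost, detectability. With exactly Gaussian sensor noise the value can be strictly smaller. For that case we give, under further rank or nondegeneracy conditions, tests for finiteness of the value and for optimality of Gaussian disturbances.

## 1 Introduction

Stochastic optimal control relies on a noise model, and that model is rarely known accurately. Distributionally robust control responds by letting an adversary choose the noise law near a nominal one. For fully observable linear-quadratic problems with a Wasserstein penalty, the resulting game is solved by a Riccati equation [2].

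Under partial observation, the noise law also determines how well the state can be estimated. Taşkesen et al. [3, 4] showed that a Gaussian law is least favorable when the nominal law is Gaussian and the noise terms are exogenous and mutually orthogonal. Related results cover stationary [5] and temporally correlated [6] noise. In these models the adversary does not react to the controller's observations, and it gains from making estimation hard.

The adversary of Hakobyan and Yang [1] is different: it reads the same measurements as the controller. A better state estimate then helps both players. The estimation error covariance $X$ enters the cost as $\mathrm{Tr}[SX]$, where the matrix $S$ records who benefits more. To compute the worst case, [1] relaxes the Kalman equation for $X$ to a Riccati inequality. This is lossless when $S\succeq0$, which their infinite-horizon assumption $BR^{-1}B^\top\succeq\lambda^{-1}I$ ensures. That assumption forces $B$ to have full row rank. It fails for every underactuated plant, including the power system in [1], which has 20 states and 10 inputs.

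When $S$ is indefinite, the relaxed optimum may ask the filter to know some directions exactly and to remain ignorant of others. It may even ask that a disturbance stay hidden now and become known one step later. The adversary has no sensor to offer and does not see past disturbances. We therefore ask: *which solutions of the Riccati inequality can be produced by choosing only the laws of independent noises?*

We show that, in the limit, all of them can, provided that the initial state is known, $CA\ne0$, and a nondegenerate sensor noise may be perturbed along with the process noise. Each noise term writes a message into its fine structure, the plant adds the messages, and the output reveals their sum at a chosen time. In this way the noise emulates any additional causal sensor (Theorems 1 and 2). Under the assumptions listed in the abstract, this yields the exact finite-horizon and average-cost max–min values without full actuation (Theorems 3 and 4). For exactly Gaussian sensor noise we obtain partial results (Theorem 5 and Proposition 1), and we show by example that the value formula can fail.

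Several ingredients have precedents. Sayin, Akyol and Başar [7] and Tanaka et al. [8] realize solutions of covariance inequalities by *designing* a linear sensor. We use their construction as one step, but our sensor is fixed. Wu and Verdú [9] showed that the minimum mean-square error can be discontinuous in the underlying law. Theorem 2 identifies the whole set of limits for the Kalman filter. Small perturbations carry information in [10], channels compute sums in [11], and rationally independent gains separate messages in [12]. For nonlinear sensors we use additive randomized encodings, introduced in [13] and shown to exist for all finite functions in [14]. Our control results do not depend on that theorem.

Section 2 sets up the game, and Section 3 presents the filtering results. Section 4 computes the value, Section 5 treats exactly Gaussian sensor noise, and Section 6 gives two examples. Proofs are in the appendices.

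## 2 Preliminaries

### 2.1 Notation

For a square-integrable vector $x$ and an observation $o$, let $\mathcal E(x\mid o):=\mathbb E[\mathrm{Cov}(x\mid o)]$. We write $y_{1:t}=(y_1,\dots,y_t)$, and $W_2$ denotes the 2-Wasserstein distance. For laws with means $m,\hat m$ and covariances $\Sigma,\hat\Sigma$, the Gelbrich distance is defined by
$$\mathrm G^2=\|m-\hat m\|^2+\mathrm B^2(\Sigma,\hat\Sigma),\qquad \mathrm B^2(\Sigma,\hat\Sigma):=\mathrm{Tr}\big[\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big].$$
It satisfies $\mathrm G\le W_2$, with equality for Gaussian laws [15]. In particular, it obeys the triangle inequality. The function $\mathrm B^2(\cdot,\hat\Sigma)$ is convex.

### 2.2 Problem Setup

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_{t+1}=Cx_{t+1}+v_{t+1},\qquad x_0=0\in\mathbb R^n. \tag{1}$$
Both players observe $I_t=(y_{1:t},u_{0:t-1})$. The controller chooses $u_t=\pi_t(I_t)$, and the adversary chooses laws $(\mathbb P_t,\mathbb V_t)=\gamma_t(I_t)$. Given the entire past, $(w_t,v_{t+1})$ has law $\mathbb P_t\otimes\mathbb V_t$. The law $\mathbb V_t$ must belong to
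$$\mathcal V_\varepsilon:=\{\mathbb V:\ \mathbb V\text{ is centered},\ \mathrm{Cov}(\mathbb V)\preceq M,\ W_2(\mathbb V,\mathcal N(0,M))\le\varepsilon\}.$$
The sensor model of [1] is the case $\varepsilon=0$.

Fix a centered nominal law $\mathbb Q$ with covariance $\hat\Sigma$, a distance $d\in\{\mathrm G,W_2\}$, and $\lambda>0$. With $Q,Q_f\succeq0$ and $R\succ0$, the cost is
$$J_T(\pi,\gamma):=\mathbb E\Big[x_T^\top Q_fx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-\lambda\, d(\mathbb P_t,\mathbb Q)^2\big)\Big].$$
All policies are measurable. We admit those $\gamma$ for which $w_t$ is square integrable whenever $u_{0:t-1}$ is. Against such a $\gamma$, we admit those $\pi$ with square-integrable inputs. We study
$$V_T:=\sup_\gamma\inf_\pi J_T(\pi,\gamma),\qquad V:=\sup_\gamma\inf_\pi\ \limsup_{T\to\infty}\frac1TJ_T(\pi,\gamma).$$

In these max–min values the controller may use $\bar x_t:=\mathbb E[x_t\mid I_t]$, computed under the adversary's laws, as in the dynamic program of [1]. They are lower bounds on the worst-case cost of a controller that is not told those laws.

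### 2.3 Riccati Inequality

For $Y,M\succeq0$, let $\mathcal K_M(Y):=Y-YC^\top(CYC^\top+M)^\dagger CY$. Completing the square shows that $X\preceq\mathcal K_M(Y)$ if and only if
$$X\preceq(I-LC)Y(I-LC)^\top+LML^\top\quad\text{for every }L. \tag{2}$$
Thus $\mathcal K$ is monotone, concave and positively homogeneous in $(Y,M)$, and (2) is a closed condition on $(X,Y,M)$. By a Schur complement, it is also a linear matrix inequality.

Let $\mathcal R_M^T$ be the set of positive semidefinite sequences $(X_{t+1},\Sigma_t)_{t<T}$ satisfying
$$X_{t+1}\preceq\mathcal K_M(AX_tA^\top+\Sigma_t),\qquad X_0=0. \tag{3}$$
Let $\mathcal R_M$ be the set of positive semidefinite pairs $(X,\Sigma)$ with $X\preceq\mathcal K_M(AXA^\top+\Sigma)$.

## 3 Sensor Emulation

In this section $u_t\equiv0$ and $T$ is fixed. The noise terms are mutually independent and square integrable. We call the terms whose laws may be perturbed *sources*, and consider two cases.

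- **(N)** Noisy output: $CA\ne0$, and the sources are $w_{0:T-1}$ and $v_{1:T}$.
- **(F)** Noise-free output: $v_t\equiv0$, $\ker C\not\subseteq\ker CA$, and the sources are $w_{0:T-1}$.

The kernel condition in (F) holds for every observable pair with $\ker C\neq\{0\}$.

A *causal sensor* is a sequence of vectors $z_t=f_t(x_{1:t},y_{1:t},\nu_t)$. Here $f_t$ is measurable, and the $\nu_t$ are independent of each other and of the sources.

**Theorem 1.** *Suppose that (N) or (F) holds and that each source has a density. For every causal sensor there is a sequence of families of independent sources, with laws converging in $W_2$ to the given ones, whose states $x^k$ and outputs $y^k$ satisfy*
$$\lim_{k\to\infty}\mathcal E(x^k_t\mid y^k_{1:t})=\mathcal E(x_t\mid y_{1:t},z_{1:t}),\qquad t=1,\dots,T.$$

The proof is in Appendix B.1. To see the mechanism, take a scalar plant with $A=a\neq0$ and $C=1$. Then
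$$\tau_1y_1+\tau_2y_2=(\tau_1+a\tau_2)w_0+\tau_1v_1+\tau_2w_1+\tau_2v_2 .$$
By moving a distance $O(1/\omega)$, each source can give its own term any value modulo $2\pi/\omega$. At time 2 the observer reads the sum of these four messages. For generic $\tau_1,\tau_2$, the only integer combinations of the four terms that are functions of the outputs are multiples of their sum. As $\omega\to\infty$, nothing else about the messages leaks, and nothing leaks before time 2.

**Theorem 2.** *Suppose that (N) holds and $M\succ0$, or that (F) holds and $M=0$. Fix $\Sigma_0,\dots,\Sigma_{T-1}\succeq0$. The following are equivalent for matrices $X_1,\dots,X_T$:*

1. *They are positive semidefinite and satisfy (3).*
2. *There are independent sources with $\mathrm{Law}(w^k_t)\to\mathcal N(0,\Sigma_t)$ and $\mathrm{Law}(v^k_t)\to\mathcal N(0,M)$ in $W_2$, such that $\mathcal E(x_t^k\mid y^k_{1:t})\to X_t$ for all $t\le T$.*

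*Given $\varepsilon>0$, the sources in 2 can be chosen centered, with sensor noise laws in $\mathcal V_\varepsilon$.*

The proof is in Appendix B.2.

**Remark 1.** For $A\neq0$, $M\succ0$, $\Sigma_0\succ0$ and $T\ge2$, the condition $CA\ne0$ is necessary. If $CA=0$, then $y_2=Cw_1+v_2$, so every family of independent noises has $X_2\succeq AX_1A^\top$. This excludes the feasible point $X_1=\mathcal K_M(\Sigma_0)\succ0$, $X_2=0$.

## 4 Exact Solution

### 4.1 Finite-Horizon Problem

Let $\Phi:=BR^{-1}B^\top-\lambda^{-1}I$. Following [1, 2], set $P_T=Q_f$ and
$$P_t=Q+A^\top(I+P_{t+1}\Phi)^{-1}P_{t+1}A,\qquad S_t=Q+A^\top P_{t+1}A-P_t,$$
$$H_t=\lambda^{-1}(I+P_{t+1}\Phi)^{-1}P_{t+1}A,\qquad K_t=-\lambda R^{-1}B^\top H_t .$$

**Assumption 1.** $P_t\prec\lambda I$ for $t=1,\dots,T$.

Under this assumption the recursion is well defined and $P_t\succeq0$. We impose no sign condition on $\Phi$ or $S_t$. If $A$ and $P_{t+1}$ are invertible, then $S_t=A^\top[P_{t+1}-(P_{t+1}^{-1}+\Phi)^{-1}]A$. In that case $S_t\succeq0$ is equivalent to $\Phi\succeq0$ and requires full actuation.

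The next lemma reduces the game to a filtering problem. Define the concave functions
$$U_t(X,\Sigma):=\mathrm{Tr}[S_tX+P_{t+1}\Sigma]-\lambda\mathrm B^2(\Sigma,\hat\Sigma).$$

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) For every admissible policy pair, $X_t:=\mathcal E(x_t\mid I_t)$ and $\Sigma_t:=\mathbb E[\mathrm{Cov}(\mathbb P_t)]$ satisfy (3). If $u_t=K_t\bar x_t$, then $J_T\le\sum_{t<T}U_t(X_t,\Sigma_t)$.*

*(b) Fix centered square-integrable laws $\mathbb P_t^0$ and laws $\mathbb V_t\in\mathcal V_\varepsilon$. Let $X_t$ be the optimal error covariances of the uncontrolled system driven by independent noises with these laws. There is an admissible $\gamma$ such that, for all admissible $\pi$,*
$$J_T(\pi,\gamma)\ge\sum_{t<T}\Big(\mathrm{Tr}[S_tX_t+P_{t+1}\mathrm{Cov}(\mathbb P^0_t)]-\lambda\, d(\mathbb P^0_t,\mathbb Q)^2\Big).$$

The proof is in Appendix B.3. Theorem 2 closes the gap between these bounds under two further assumptions.

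**Assumption 2.** Either $d=\mathrm G$, or $d=W_2$ and $\mathbb Q$ is Gaussian.

**Assumption 3.** Either $M\succ0$, $\varepsilon>0$ and $CA\ne0$, or $M=0$ and $\ker C\not\subseteq\ker CA$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Then*
$$V_T=\sup_{\mathcal R_M^T}\ \sum_{t=0}^{T-1}U_t(X_t,\Sigma_t),$$
*where both sides may be $+\infty$. Against each $\gamma$, the feedback $u_t=K_t\bar x_t$ has cost at most $V_T$.*

The proof is in Appendix B.4. The right-hand side is one SDP over all stages, and it does not depend on $\varepsilon$. The gains are those of [1], but $\bar x_t$ is the Bayes estimate, which need not be linear.

### 4.2 From Finite-Horizon to Infinite-Horizon Problems

**Assumption 4.** The pair $(A,C)$ is detectable. The equation $P=Q+A^\top(I+P\Phi)^{-1}PA$ has a solution with $0\preceq P\prec\lambda I$, and $Q_f=P$.

The terminal weight plays the role of the bias term in the extended average cost of [1]. Under Assumption 4 the coefficients are constant, and we drop their time index. Define
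$$\rho(M):=\sup_{(X,\Sigma)\in\mathcal R_M}U(X,\Sigma).$$
Up to the constant $\lambda\mathrm{Tr}\,\hat\Sigma$, this is the steady-state SDP of [1, Section 3.3].

The emulated sensor is sensitive to small errors in the initial state, so the finite-horizon construction cannot simply be repeated. We insert short intervals that reveal the observable part of the state.

**Lemma 2.** *Let $(A,C)$ be detectable and let $\delta>0$. In each case below there are periodic centered noise laws for which the optimal error covariances of the uncontrolled system satisfy*
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\Big(\|X_t-X\|+W_2\big(\mathrm{Law}(w_t),\mathcal N(0,\Sigma)\big)^2\Big)\le\delta. \tag{4}$$

*(a) $(X,\Sigma)\in\mathcal R_M$, $M\succ0$, $\varepsilon>0$ and $CA\ne0$. The sensor noise laws then lie in $\mathcal V_\varepsilon$.*

*(b) $(X,\Sigma)\in\mathcal R_0$ and $\ker C\not\subseteq\ker CA$. There is then $\mu>0$ such that the same process noise laws work with $v_t\sim\mathcal N(0,M')$ whenever $\mathrm{Tr}\,M'\le\mu$.*

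The proof is in Appendix B.5.

**Theorem 4.** *Under Assumption 4, the feedback $u_t=K\bar x_t$ gives $J_T\le T\rho(M)$ for every $T$ and $\gamma$. Hence $V\le\rho(M)$. If Assumptions 2 and 3 also hold, then*
$$V=\rho(M).$$

The proof is in Appendix B.6.

## 5 Gaussian Sensor Noise

The results of this section hold for every $\varepsilon\ge0$, including the sensor model of [1]. Large disturbances make the sensor noise negligible, so the noise-free inequality governs whether the value is finite. Define
$$\kappa:=\max\{\mathrm{Tr}[SX+(P-\lambda I)\Sigma]:\ (X,\Sigma)\in\mathcal R_0,\ \mathrm{Tr}\,\Sigma=1\}.$$

**Theorem 5.** *Suppose that Assumption 4 holds and $\ker C\not\subseteq\ker CA$. For either penalty, every centered square-integrable $\mathbb Q$, and every $M\succeq0$:*

- *if $\kappa>0$, then $V=+\infty$;*
- *if $\kappa<0$, then $V\le\rho(M)<\infty$.*

*If $\kappa<0$ and Assumption 2 holds, then $V\to\rho(0)$ as $M\to0$.*

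The proof is in Appendix B.7.

We next ask when a stationary Gaussian disturbance is still least favorable. Let $\rho_{\mathrm K}$ be the supremum of $U$ over pairs in $\mathcal R_M$ that satisfy the Kalman *equation* $X=\mathcal K_M(AXA^\top+\Sigma)$. This is the unrelaxed problem in [1].

**Proposition 1.** *Suppose that Assumption 4 holds, $d=\mathrm G$, $M\succ0$ and $C\neq0$. Suppose that $\rho_{\mathrm K}$ is attained at $(X_*,\Sigma_*)$ with $\Sigma_*\succ0$. Let $F:=(I-X_*C^\top M^{-1}C)A$, and let $\Lambda$ solve $\Lambda=S+F^\top\Lambda F$. If $\Lambda\succeq0$, then $V=\rho_{\mathrm K}=\rho(M)$. Otherwise $V>\rho_{\mathrm K}$.*

The proof is in Appendix B.8.

## 6 Case Study

In both examples $B=e_2$, and substitution shows that Assumption 4 holds with $P=I$.

### 6.1 Finite Kalman Value and Infinite Game Value

Let $Ax=(0,\tfrac54x^1,\tfrac12x^2)^\top$, where superscripts denote coordinates. Take
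$$C=e_3^\top,\quad M=1,\quad \varepsilon=0,\quad \lambda=2,\quad R=\tfrac25,\quad Q=\mathrm{diag}(\tfrac{23}{48},\tfrac12,1).$$
Then $S=\mathrm{diag}(\tfrac{25}{24},-\tfrac14,0)$. The pair $X=\Sigma=e_1e_1^\top$ belongs to $\mathcal R_0$, so $\kappa\ge\tfrac1{24}$. Theorem 5 gives $V=+\infty$.

Now let $(X,\Sigma)$ satisfy the Kalman equation. Since $A$ is stable, $X$ is the error covariance of the stationary Gaussian model [16]. Its output
$$y_t=w^3_{t-1}+\tfrac12w^2_{t-2}+\tfrac58w^1_{t-3}+v_t$$
is a moving average of order two. Its variance is at least $\tfrac{25}{64}\Sigma_{11}+\Sigma_{33}+1$, and its innovation variance is $\tfrac14X_{22}+\Sigma_{33}+1$.

The minimum-phase factor $1+b_1z+b_2z^2$ has $|b_1|\le2$ and $|b_2|\le1$. The variance is therefore at most six times the innovation variance. Together with $X_{11}\le\Sigma_{11}$, this gives
$$\mathrm{Tr}[SX]\le\tfrac{125}{128}\Sigma_{11}+\tfrac56(\Sigma_{33}+1).$$
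Hence $U\le-\tfrac3{128}\mathrm{Tr}\,\Sigma+O(1+\sqrt{\mathrm{Tr}\,\Sigma})$. Thus $\rho_{\mathrm K}$ is finite, although no controller has a finite worst-case cost.

### 6.2 A Jump at Zero Sensor Ambiguity

Let $Ax=\tfrac12(x^2,x^1)^\top$ and take
$$C=M=I,\quad \mathbb Q=\mathcal N(0,I),\quad\lambda=3,\quad R=\tfrac34,\quad Q=\mathrm{diag}(\tfrac78,\tfrac58).$$
Then $S=\mathrm{diag}(\tfrac18,-\tfrac18)$, and $V=\rho(I)$ for every $\varepsilon>0$. We show that $V<\rho(I)$ when $\varepsilon=0$.

Put $k(s)=s/(1+s)$. A diagonal gain in (2) gives $X_{11}\le k(\Sigma_{11}+X_{22}/4)\le k(\Sigma_{11})+X_{22}/4$. Since $\mathrm{Tr}\,\Sigma^{1/2}\le\sum_i\sqrt{\Sigma_{ii}}$,
$$U\le\tfrac18k(\Sigma_{11})-\tfrac3{32}X_{22}+\sum_{i=1}^2\big(6\sqrt{\Sigma_{ii}}-2\Sigma_{ii}-3\big).$$
Equality holds at the feasible points with diagonal $\Sigma$ and $X=\mathrm{diag}(k(\Sigma_{11}),0)$. So $U$ has compact superlevel sets in $\mathcal R_I$, and every maximizer has $X_{22}=0<X_{11}$. The adversary wants $x_t^1$ to be uncertain at time $t$, but wants $x^2_{t+1}=\tfrac12x_t^1+u_t+w_t^2$ to be known exactly at time $t+1$.

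Take $\varepsilon=0$ and any policy pair. Revealing $w_t$ to the observer shows that
$$(X_{t+1})_{22}\ge\tfrac14\mathcal E(x_t^1\mid I_t,\xi),\qquad \xi:=Ax_t+v_{t+1}.$$
Let $x,x'$ be conditionally independent copies of $x_t$ given $I_t$, and let $\Delta=x-x'$. Let $g$ be the standard normal density. By the Cauchy–Schwarz inequality,
$$\mathcal E(x_t^1\mid I_t,\xi)=\tfrac12\mathbb E\Big[(\Delta^1)^2\!\int\frac{g(\xi-Ax)g(\xi-Ax')}{p(\xi\mid I_t)}\,d\xi\Big]\ge\tfrac12\mathbb E\big[(\Delta^1)^2e^{-\|\Delta\|^2/16}\big].$$
For $t\ge1$, both $y_t-x$ and $y_t-x'$ are standard normal, so $\mathbb E\|\Delta\|^4\le128$. Also $\mathbb E(\Delta^1)^2=2(X_t)_{11}$. Jensen's inequality with weight $(\Delta^1)^2$ gives
$$(X_{t+1})_{22}\ge\psi((X_t)_{11}),\qquad\psi(s):=\tfrac s4e^{-4/s},\quad\psi(0):=0.$$
The function $\psi$ is convex and $X_t\preceq I$. All limit points of the time averages in Appendix B.6 therefore lie in the closed set $\mathcal R_I\cap\{X_{22}\ge\psi(X_{11})\}$. This set contains no maximizer, so $V<\rho(I)$. The condition $\varepsilon>0$ thus cannot be removed from Theorem 4.

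## 7 Conclusions

Under the conditions of Theorem 2, the Riccati inequality describes exactly the limiting performance of optimal filters with independent, nearly Gaussian noise. Under Assumptions 2–4, the SDP of [1] is therefore the max–min value even for underactuated plants, where its solution need not correspond to a Kalman filter.

The value is approached by noise laws with rapidly oscillating densities, and we give no bound on the frequencies needed. The average-cost construction is periodic, and we do not know whether identically distributed noise suffices. For exactly Gaussian sensor noise, the value at fixed $M\succ0$ and the boundary case $\kappa=0$ remain open in general.

## Appendix A. Emulation of Additive Sensors

We work under the hypotheses of Theorem 1. Let $\zeta=(\zeta_j)$ collect the sources, and let $\mathcal J_t$ index the sources among $w_{0:t-1},v_{1:t}$. The torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ carries its uniform probability measure.

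An *additive sensor* has the form
$$\sigma_t=\sum_{j\in\mathcal J_t}m_{j,t}\in\mathbb T^{k_t},$$
where, given $\zeta$, the messages $m_{j,t}$ are independent with densities $h_{j,t}(\zeta_j,\cdot)$.

**Lemma 3.** *Let $\varphi(\zeta)$ be square integrable. If the total variation distance between the laws of $(\zeta,o_k)$ and $(\zeta,o'_k)$ tends to zero, then $\mathcal E(\varphi\mid o_k)-\mathcal E(\varphi\mid o_k')\to0$.*

*Proof.* By polarization, take $\varphi$ scalar. If $|\varphi|\le b$, then $\mathcal E(\varphi\mid o)=\inf_{|g|\le b}\mathbb E(\varphi-g(o))^2$, which is Lipschitz in total variation. The general case follows by truncation, because $\mathcal E(\cdot\mid o)^{1/2}$ is a seminorm bounded by the $L^2$ norm. ∎

Let $\mathbb F$ be the countable field generated by the entries of $A$ and $C$. In case (N), choose a coordinate vector $c$ with $c^\top CA\ne0$. In case (F), choose $b\in\mathbb F^n\cap\ker C$ and a coordinate vector $c$ with $c^\top CAb\ne0$. This is possible because $\ker C$ has a basis in $\mathbb F^n$.

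A *level* is a pair $l=(t,i)$ with $1\le i\le k_t$. Choose real numbers $\tau_s^l$, $1\le s\le t$, that are linearly independent over $\mathbb F$ as $s$ and $l$ vary. Define linear maps $\phi_{j,t}(\zeta_j)\in\mathbb R^{k_t}$ whose $i$th coordinates are
$$\sum_{s'=s}^t\tau^l_{s'}\,c^\top CA^{s'-s}w_{s-1}\quad\text{for the source }w_{s-1},\qquad\tau_s^l\,c^\top v_s\quad\text{for the source }v_s.$$
Then $\Theta_t:=\sum_{j\in\mathcal J_t}\phi_{j,t}(\zeta_j)$ has $i$th coordinate $\sum_{s\le t}\tau_s^lc^\top y_s$.

**Lemma 4.** *Let $a_{j,t}\in\mathbb Z^{k_t}$ and $0\le r\le T$. The linear form $\ell_a(\zeta)=\sum_t\sum_{j\in\mathcal J_t}a_{j,t}^\top\phi_{j,t}(\zeta_j)$ is a linear function of $y_{1:r}$ if and only if $a_{j,t}=a_t$ is independent of $j$ and $a_t=0$ for $t>r$. For $r=0$, this says that $\ell_a\equiv0$ only if all $a_{j,t}$ vanish.*

*Proof.* Sufficiency follows from the formula for $\Theta_t$.

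For necessity, let $\alpha_s^l$ and $\beta_s^l$ be the integers attached to $w_{s-1}$ and $v_s$ at level $l$. Substituting $w_{s-1}=x_s-Ax_{s-1}$ gives $\ell_a=\sum_s(\xi_sx_s+\xi_s'v_s)$, with row vectors
$$\xi_s=\sum_{l=(t,i):\,t\ge s}\Big[\alpha_s^l\tau_s^l\,c^\top C+(\alpha_s^l-\alpha_{s+1}^l)\sum_{s'=s+1}^t\tau^l_{s'}\,c^\top CA^{s'-s}\Big],\qquad\xi'_s=\sum_{l=(t,i):\,t\ge s}\beta_s^l\tau_s^lc^\top .$$

In case (N), the variables $(x_s,v_s)$ are free coordinates. If $\ell_a$ is a function of the outputs, then $\xi_s=\xi_s'C$. Comparing coefficients of $\tau_s^l$ gives $\alpha_s^l=\beta_s^l$. For $s<t$, comparing coefficients of $\tau_{s+1}^l$ gives $(\alpha_s^l-\alpha_{s+1}^l)c^\top CA=0$.

In case (F), we must have $\xi_sb=0$. The coefficient of $\tau^l_{s+1}$ gives $(\alpha_s^l-\alpha^l_{s+1})c^\top CAb=0$.

In both cases, all integers at a given level agree. Finally, $\xi_t=0$ for $t>r$. The coefficient of $\tau_t^l$ then shows that the common integer at $l=(t,i)$ is zero. ∎

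**Proposition 2.** *The conclusion of Theorem 1 holds with $z_t$ replaced by any additive sensor $\sigma_t$.*

*Proof.* **Step 1: the perturbed laws.** Convolving each $h_{j,t}$ with a Fejér kernel changes the law of $(\zeta,\sigma)$ arbitrarily little in total variation. By Lemma 3 and a diagonal argument, we may assume that
$$h_{j,t}(\zeta_j,\theta)=\sum_a\hat h_{j,t}(\zeta_j,a)e^{\mathrm ia^\top\theta}\ge0,$$
where $a$ ranges over a fixed finite set, $|\hat h_{j,t}|\le1$, and $\hat h_{j,t}(\zeta_j,0)=1$. Define
$$Z_\omega:=\prod_t\prod_{j\in\mathcal J_t}h_{j,t}\big(\zeta_j,\omega\phi_{j,t}(\zeta_j)\big).$$
This is bounded uniformly in $\omega$, and it is a product of functions of single sources. Reweighting the law of $\zeta$ by $Z_\omega/\mathbb EZ_\omega$ therefore preserves independence. Write $\mathbb E_\omega$ for the new expectation.

**Step 2: the terms that survive.** Fix $r$ and put $y=y_{1:r}$. If $\varphi(\zeta)$ is integrable and a linear form $\ell$ is not a function of $y$, then
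$$\mathbb E[\varphi e^{\mathrm i\omega\ell}\mid y]\to0\quad\text{in }L^1\text{ as }\omega\to\infty. \tag{5}$$
Indeed, choose linear coordinates $(\zeta',\zeta'')$ such that $\zeta'$ is equivalent to $y$ and $\ell$ is a coordinate of $\zeta''$. If $p$ is the joint density, the $L^1$ norm is $\int|\int\varphi\, p\,e^{\mathrm i\omega\ell}d\zeta''|\,d\zeta'$. It tends to zero by the Riemann–Lebesgue lemma and dominated convergence.

Expand $Z_\omega$. By Lemma 4, the terms whose phases are functions of $y$ sum to $g(\zeta,\omega\Theta_{1:r})$, where
$$g(\zeta,\theta)=\prod_{t\le r}\sum_a\Big(\prod_{j\in\mathcal J_t}\hat h_{j,t}(\zeta_j,a)\Big)e^{\mathrm ia^\top\theta_t}.$$
By the convolution theorem, $g(\zeta,\cdot)$ is the conditional density of $\sigma_{1:r}$ given $\zeta$. Put $N_\varphi(y,\theta):=\mathbb E[\varphi\, g(\zeta,\theta)\mid y]$. Since $\Theta_{1:r}$ is a function of $y$, (5) yields
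$$\mathbb E[\varphi Z_\omega\mid y]-N_\varphi(y,\omega\Theta_{1:r})\to0\quad\text{in }L^1. \tag{6}$$
For $r=0$ this reads $\mathbb E[\varphi Z_\omega]\to\mathbb E\varphi$. Hence $\mathbb EZ_\omega\to1$, and the new laws converge weakly together with their second moments. They therefore converge in $W_2$.

**Step 3: the estimation error.** Let $|\varphi|\le1$. The function $\Psi(a,b)=a^2/b$, with $\Psi(0,0)=0$, is Lipschitz on the cone $|a|\le b$. By Bayes' formula and (6),
$$\mathbb E_\omega\big[\mathbb E_\omega[\varphi\mid y]^2\big]=\frac{\mathbb E\,\Psi\big(\mathbb E[\varphi Z_\omega\mid y],\mathbb E[Z_\omega\mid y]\big)}{\mathbb EZ_\omega}=\mathbb E\,\Upsilon(y,\omega\Theta_{1:r})+o(1),$$
where $\Upsilon:=\Psi(N_\varphi,N_1)$.

The function $\Upsilon$ is bounded and is Lipschitz in $\theta$, uniformly in $y$. Its Fejér means in $\theta$ thus converge uniformly. Each nonconstant harmonic contributes $o(1)$, by Lemma 4 and (5) applied with no conditioning. The limit is therefore
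$$\mathbb E\int\Upsilon(y,\theta)\,d\theta=\mathbb E\big[\mathbb E[\varphi\mid y,\sigma_{1:r}]^2\big].$$
Since $\mathbb E_\omega\varphi^2\to\mathbb E\varphi^2$, the estimation errors converge for bounded $\varphi$. The uniform bound on $Z_\omega$ allows truncation as in Lemma 3. Applying this to linear functions of $x_r$ and polarizing completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

By Proposition 2 and a diagonal argument, it suffices to approximate $\mathcal E(x_t\mid y_{1:t},z_{1:t})$, for all $t\le T$, using additive sensors.

*Linear sensors.* Let $z_t=D_tx_t+\nu_t$ with $\nu_t\sim\mathcal N(0,I)$. Write $D_tx_t=\sum_{j\in\mathcal J_t}D_{j,t}\zeta_j$, and split $\nu_t$ into independent nondegenerate Gaussian summands $\nu_{j,t}$. The messages
$$m_{j,t}=2^{-N}(D_{j,t}\zeta_j+\nu_{j,t})\bmod2\pi$$
define an additive sensor with $\sigma_t=2^{-N}z_t\bmod2\pi$. As $N$ increases, the $\sigma$-fields of these observations increase and generate that of $z_t$. Martingale convergence gives the approximation. Only this case is used in Theorems 2–5.

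*General sensors.* We use the following theorem of Bitansky, Erabelli, Garg and Ishai [14].

> For every function $f$ on a finite product of finite sets and every $\delta>0$, there are a finite abelian group and independent randomized encodings of the separate arguments into that group, with two properties for every input. First, the value of $f$ can be decoded from the sum of the encodings with error probability at most $\delta$. Second, the law of that sum is within total variation $\delta$ of a law that depends only on the value of $f$.

By martingale convergence, we may assume that $z_t$ takes finitely many values. Product-measurable sets can be approximated in measure by finite unions of rectangles. By Lemma 3, we may thus assume that $z_t$ is a function of finite-valued statistics of the separate sources in $\mathcal J_t$. Here $\nu_t$ is included in the statistic of $w_{t-1}$ used at time $t$. Each $\nu_t$ is used once, so the statistics are independent given $\zeta$.

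Encode these statistics, using fresh randomness for each $t$. Embed each group in a torus and add a small independent uniform perturbation to every message. This gives an additive sensor $\sigma_t$. It is equivalent to the group sum together with an independent variable.

Let $\hat z_t$ be the decoded value. Let $\sigma'_t$ be drawn from the approximating law that depends only on $z_t$, with the same perturbation added. Suppressing the time range $1{:}t$, Lemma 3 gives, as $\delta\to0$,
$$\mathcal E(x_t\mid y,\sigma)\preceq\mathcal E(x_t\mid y,\hat z)=\mathcal E(x_t\mid y,z)+o(1),$$
$$\mathcal E(x_t\mid y,\sigma)=\mathcal E(x_t\mid y,\sigma')+o(1)\succeq\mathcal E(x_t\mid y,z)+o(1).$$
This is the required approximation. ∎

### B.2 Proof of Theorem 2

Assume statement 2. Let $x^-$ be the conditional mean of $x_{t+1}$ given the information at time $t$. The estimator $x^-+L(y_{t+1}-Cx^--\mathbb Ev_{t+1})$ has error covariance
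$$(I-LC)\big(A\,\mathcal E(x_t\mid y_{1:t})A^\top+\mathrm{Cov}(w_t)\big)(I-LC)^\top+L\,\mathrm{Cov}(v_{t+1})L^\top. \tag{7}$$
This dominates the optimal error covariance. Passing to the limit for each $L$ and using (2) gives statement 1.

Conversely, assume statement 1. Increasing $\Sigma_t$ preserves (3), so by a diagonal argument we may take $\Sigma_t\succ0$. Start with Gaussian sources. As in [7, 8], we construct linear sensors whose error covariances $X'_t\succeq X_t$ are arbitrarily close to $X_t$.

Set $X_0'=0$. Given $X_t'$, let
$$Y=\mathcal K_M(AX_t'A^\top+\Sigma_t)\succeq X_{t+1},\qquad X'_{t+1}=(1-\eta)X_{t+1}+\eta Y,$$
with $\eta>0$ small. Then $\eta Y\preceq X'_{t+1}\preceq Y$, so these matrices have the same range. Choose $D_{t+1}$ with
$$D_{t+1}^\top D_{t+1}=(X'_{t+1})^\dagger-Y^\dagger\succeq0 .$$
Observing $D_{t+1}x_{t+1}+\nu_{t+1}$ reduces the Gaussian conditional covariance from $Y$ to $X'_{t+1}$. Theorem 1 and a diagonal argument give statement 2.

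Centering the sources does not change the error covariances. Multiplying all sources by $\beta$ multiplies them by $\beta^2$. When $M\succ0$, a suitable sequence $\beta_k\to1$ ensures $\mathrm{Cov}(v_t^k)\preceq M$. The sensor noise laws then lie in $\mathcal V_\varepsilon$ for large $k$. ∎

### B.3 Proof of Lemma 1

Define
$$q_t(x,u,w):=x^\top(Q-P_t)x+u^\top Ru-\lambda\|w\|^2+(Ax+Bu+w)^\top P_{t+1}(Ax+Bu+w).$$
This is strictly convex in $u$ and strictly concave in $w$. With $g=P_{t+1}(Ax+Bu+w)$, its stationarity conditions are $Ru=-B^\top g$ and $\lambda w=g$. Their solution is $(u,w)=(K_tx,H_tx)$, where $q_t=x^\top(Q-P_t)x+g^\top Ax=0$. Hence
$$q_t(x,K_tx,w)\le0\le q_t(x,u,H_tx). \tag{8}$$

Let $\bar w_t$ be the mean of $\mathbb P_t$, and let $\mathbb P_t^0$ be its centered translate. Both distances satisfy $d(\mathbb P_t,\mathbb Q)^2=\|\bar w_t\|^2+d(\mathbb P_t^0,\mathbb Q)^2$. Telescoping $x_t^\top P_tx_t$ and conditioning on $I_t$ gives
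$$J_T=\sum_{t<T}\Big(\mathbb E\,q_t(\bar x_t,u_t,\bar w_t)+\mathrm{Tr}[S_tX_t+P_{t+1}\Sigma_t]-\lambda\,\mathbb E\,d(\mathbb P_t^0,\mathbb Q)^2\Big). \tag{9}$$

(a) The vectors $x_t-\bar x_t$, $w_t-\bar w_t$ and $v_{t+1}$ are uncorrelated. The argument for (7) therefore proves (3). By the Gelbrich bound and convexity, $\mathbb E\,d(\mathbb P_t^0,\mathbb Q)^2\ge\mathrm B^2(\Sigma_t,\hat\Sigma)$. Now apply (8) and (9).

(b) Let $g_t$ be the conditional-mean estimator of the given uncontrolled system, with $g_0=0$. Starting from $x_0^c=0$, the adversary computes
$$y_t^0=y_t-Cx_t^c,\qquad\bar w_t=H_t\big(x_t^c+g_t(y^0_{1:t})\big),\qquad x^c_{t+1}=Ax_t^c+Bu_t+\bar w_t .$$
It plays $\mathbb V_t$ and the translate of $\mathbb P_t^0$ by $\bar w_t$. This policy is admissible.

For every $\pi$, the process $(x_t-x_t^c,y_t^0)$ is the given uncontrolled system, and $I_t$ generates the same $\sigma$-field as $y^0_{1:t}$. Thus the error covariances are $X_t$, and $\bar w_t=H_t\bar x_t$. Apply (8) and (9) again. ∎

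### B.4 Proof of Theorem 3

Lemma 1(a) gives the upper bound, using the stated feedback. For the lower bound, fix a point of $\mathcal R_M^T$ and insert the laws from Theorem 2 into Lemma 1(b). The error covariances and noise covariances converge to the chosen point. By Assumption 2, the squared distances converge to $d(\mathcal N(0,\Sigma_t),\mathbb Q)^2=\mathrm B^2(\Sigma_t,\hat\Sigma)$. ∎

### B.5 Proof of Lemma 2

In case (b), put $M=0$. Fix a small $\delta'\in(0,1)$. Constants denoted by $c_0$ do not depend on $\delta'$ or on the block length $T$.

*Active steps.* Let $\Sigma'=\Sigma+\delta'I$. Choose an integer $t_0\ge1$ with $t_0\delta'\ge\|AXA^\top\|$, and set $\eta_t=\min(1,t/t_0)$. Then
$$\eta_tAXA^\top+\Sigma'\succeq\eta_{t+1}(AXA^\top+\Sigma).$$
Also $\mathcal K_M(\eta Y)\succeq\eta\mathcal K_M(Y)$ for $0\le\eta\le1$. So $(\eta_{t+1}X,\Sigma')_{t<T}\in\mathcal R_M^T$ for every $T$. Theorem 2 gives centered laws for $T$ steps with error covariances $X_t^0$ within $\delta'$ of $\eta_tX$, and process noise laws within $\delta'$ of $\mathcal N(0,\Sigma')$.

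One period consists of $2n$ quiet steps with $w=0$, followed by these $T$ active steps. By detectability, some $L$ makes $(I-LC)A$ stable. All noise covariances are uniformly bounded, taking $\mu\le1$ in case (b). Hence (7) gives $\sup_t\|X_t\|\le c_0$.

*Quiet steps.* Number these steps $1,\dots,2n$, and let $\mathcal U$ be the unobservable subspace. Write the final state as $\hat x+e^\perp+e^\parallel$, where $\hat x$ is its conditional mean, $e^\parallel\in\mathcal U$ and $e^\perp\perp\mathcal U$. The projection of this state onto $\mathcal U^\perp$ is a linear function of $Cx_{n+1},\dots,Cx_{2n}$. In case (b), this gives $\mathbb E\|e^\perp\|^2\le c_0\mathrm{Tr}\,M'$.

In case (a), approximate $\mathcal N(0,\beta^2M)$, with $\beta<1$ close to 1, by $2n$ finitely supported laws. Perturb their atoms so that all coordinates of all atoms are linearly independent over $\mathbb F$. Center these laws and use them for $v_1,\dots,v_{2n}$. For fine enough approximations they lie in $\mathcal V_\varepsilon$.

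Let $\det(zI-A)=\sum_{k=0}^n\chi_kz^{n-k}$, so that $\chi_0=1$ and $\chi_k\in\mathbb F$. For $n<s\le2n$, the Cayley–Hamilton theorem gives
$$\sum_{k=0}^n\chi_ky_{s-k}=\sum_{k=0}^n\chi_kv_{s-k}.$$
After the known centering shifts are removed, linear independence shows that this vector determines $v_s$, and hence $Cx_s$. Thus $e^\perp=0$.

*Errors during the active steps.* At active step $t$, the state is $A^t(\hat x+e^\perp+e^\parallel)+x_t^0$. After subtracting $CA^t\hat x$, the output is $y_t^0+\Delta_t$. Here $(x^0,y^0)$ is the finite-horizon system constructed above. In case (a), $\Delta_t=0$. In case (b), $\Delta_t=CA^te^\perp+v_t$.

Let $\tilde X_t$ be the actual error covariance at this step. The pair $(x^0,y^0)$ is independent of the earlier noise and $\Delta$ jointly. Revealing both gives $\tilde X_t\succeq X_t^0$.

Choose a Lipschitz function $g_t$ with $\|g_t(y^0_{1:t})-\mathbb E[x_t^0\mid y^0_{1:t}]\|_{L^2}\le\delta'$. The estimator $A^t\hat x+g_t(y^0_{1:t}+\Delta_{1:t})$ gives
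$$\sqrt{\mathrm{Tr}\,\tilde X_t}\le\sqrt{\mathrm{Tr}\,X_t^0}+\delta'+\mathrm{Lip}(g_t)\|\Delta_{1:t}\|_{L^2}+\|A^te^\perp\|_{L^2}+\|A^te^\parallel\|_{L^2}.$$
By detectability, the last term is at most $c_0\varrho^t$ for some $\varrho<1$. The two terms before it vanish in case (a). In case (b), they are at most $\delta'$ if $\mu$ is chosen small after $T$ and the $g_t$.

Thus $\|\tilde X_t-X_t^0\|\le c_0(\delta'+\varrho^t)$ in every period. The left side of (4) is at most $c_0(\delta'+t_0/T)$. Choose $\delta'$ small and then $T$ large. ∎

### B.6 Proof of Theorem 4

Let $\bar X$ and $\bar\Sigma$ be the averages over $0\le t<T$ of the matrices in Lemma 1(a). Since $X_0=0$, concavity gives
$$\bar X\preceq\frac1T\sum_{t=1}^TX_t\preceq\mathcal K_M(A\bar XA^\top+\bar\Sigma).$$
So $(\bar X,\bar\Sigma)\in\mathcal R_M$. Under $u_t=K\bar x_t$, we obtain $J_T/T\le U(\bar X,\bar\Sigma)\le\rho(M)$.

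Conversely, fix $(X,\Sigma)\in\mathcal R_M$ and insert the laws from Lemma 2 into Lemma 1(b). The resulting policy does not depend on the horizon. Put $W=W_2(\mathbb P_t^0,\mathcal N(0,\Sigma))$. By Assumption 2 and the triangle inequality, the $t$th summand differs from $U(X,\Sigma)$ by $O(\|X_t-X\|+W+W^2)$. Hence (4) gives $V\ge U(X,\Sigma)-O(\sqrt\delta)$. Let $\delta\to0$ and take the supremum. ∎

### B.7 Proof of Theorem 5

A stabilizing gain in (2) gives $\mathrm{Tr}\,X\le c_0(\mathrm{Tr}\,\Sigma+\mathrm{Tr}\,M)$ on $\mathcal R_M$, with $c_0$ independent of $M$. In particular, the maximum defining $\kappa$ is attained.

Suppose that $\kappa>0$, and apply Lemma 2(b) to a maximizer. For small $\delta$, the lower limit of the averages of $\mathrm{Tr}[SX_t+(P-\lambda I)\mathrm{Cov}(w_t)]$ is at least $\kappa/2$ whenever $\mathrm{Tr}\,M'\le\mu$.

Multiply the process noise by a large $\beta$. With sensor noise $\mathcal N(0,M)$, the error covariances are $\beta^2$ times those for $M'=M/\beta^2$. Moreover,
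$$d(\mathrm{Law}(\beta w_t),\mathbb Q)\le\beta\sqrt{\mathrm{Tr}\,\mathrm{Cov}(w_t)}+\sqrt{\mathrm{Tr}\,\hat\Sigma}.$$
Lemma 1(b) gives $V\ge\beta^2\kappa/2-O(\beta)$, so $V=+\infty$.

Suppose that $\kappa<0$. Consider $(X_k,\Sigma_k)\in\mathcal R_{M_k}$ with $M_k$ bounded and $U(X_k,\Sigma_k)$ bounded below. If $\mathrm{Tr}\,\Sigma_k\to\infty$, divide by this trace and pass to a subsequence. The limit is feasible in the definition of $\kappa$ and has nonnegative objective, a contradiction.

Such sequences are therefore bounded. Since (2) is closed, $\rho(M)<\infty$ and $\limsup_{M\to0}\rho(M)\le\rho(0)$. Under Assumption 2, the lower bound in Appendix B.6, applied with Lemma 2(b), gives $\liminf_{M\to0}V\ge\rho(0)$. Together with $V\le\rho(M)$, this proves the limit. ∎

### B.8 Proof of Proposition 1

For $\Sigma\succ0$, the Kalman equation has a unique positive semidefinite solution $X(\Sigma)$. It is stabilizing and is the limit of the Kalman recursion [16]. Gaussian noise in Lemma 1(b) thus gives $V\ge\rho_{\mathrm K}$.

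Let $L=X_*C^\top M^{-1}$ and $E=I-LC$. The matrix $E$ is invertible because $M\succ0$. Implicit differentiation at $\Sigma_*$ gives $dX=F\,dX\,F^\top+E\,d\Sigma\,E^\top$. Hence $\mathrm{Tr}[SX(\Sigma)]$ has gradient $\Omega:=E^\top\Lambda E$ there. By first-order optimality, $\Sigma_*$ maximizes the concave function $\mathrm{Tr}[(P+\Omega)\Sigma]-\lambda\mathrm B^2(\Sigma,\hat\Sigma)$.

If $\Lambda\succeq0$, then (2) gives, throughout $\mathcal R_M$,
$$\mathrm{Tr}[SX]=\mathrm{Tr}[\Lambda(X-FXF^\top)]\le\mathrm{Tr}[\Omega\Sigma]+\mathrm{Tr}[\Lambda LML^\top],$$
with equality at $(X_*,\Sigma_*)$. So $\rho(M)=\rho_{\mathrm K}$, and Theorem 4 gives $V=\rho_{\mathrm K}$.

Otherwise, choose $b$ with $b^\top\Omega b<0$ and $Cb\ne0$. Scale it down until $\Sigma_1:=\Sigma_*-bb^\top\succ0$ and $\mathrm{Tr}[SX(\Sigma_1)]>\mathrm{Tr}[SX_*]$. Let
$$w_t=w_t'+\beta\iota_tb,$$
where $w_t'\sim\mathcal N(0,\Sigma_1)$, and $\iota_t$ equals $\pm1$ with probability $1/(2\beta^2)$ each and is zero otherwise. All these variables are independent, and the sensor noise is Gaussian. Then $\mathrm{Cov}(w_t)=\Sigma_*$, so the Gelbrich penalty is unchanged.

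Consider $r_s=\sum_{k=0}^n\chi_ky_{s-k}$, with $\chi_k$ as in Appendix B.5 and $y_s=0$ for $s\le0$. By Cayley–Hamilton, $r_s$ is the sum of $\beta\iota_{s-1}Cb$, terms in $\iota_{s-n},\dots,\iota_{s-2}$, and a Gaussian vector of uniformly bounded covariance.

Call $r_s$ *large* if $\|r_s\|>\beta\|Cb\|/2$. Set $\hat\iota_{s-1}=\mathrm{sign}(r_s^\top Cb)$ if $r_s$ is large and the preceding $n-1$ residuals are not. Set $\hat\iota_{s-1}=0$ otherwise. This is correct unless two of $\iota_{s-2n+1},\dots,\iota_{s-1}$ are nonzero, or the Gaussian part of one of these $n$ residuals reaches the threshold. The error probability is $O(\beta^{-4})$. Hence $\|\beta(\iota_t-\hat\iota_t)\|_{L^2}=O(\beta^{-1})$, uniformly in $t$.

Feed $\beta\hat\iota_tb$, which is available at time $t+1$, as an input to the stable steady-state filter for $\Sigma_1$. The resulting error covariance is asymptotically within $O(\beta^{-1})$ of $X(\Sigma_1)$, and it bounds $X_t$ from above. Revealing all $\iota_t$ gives a lower bound on $X_t$ that converges to $X(\Sigma_1)$. Lemma 1(b), with $\beta\to\infty$, now yields $V\ge U(X(\Sigma_1),\Sigma_*)>\rho_{\mathrm K}$. ∎
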